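# Exact Infill Rates for Prediction of Clipped Matérn Fields from Space-Filling Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a sufficiently regular transformation of a Gaussian random field with Matérn covariance, the best linear unbiased predictor (BLUP) is known to be asymptotically as accurate as the conditional expectation given the latent Gaussian values. We ask how well the field can be predicted from the observed data when the transformation is a step function, as it is for binary and ordinal data. We work in dimension $d\ge2$ and integrate the mean squared error (MSE) over an interior cube. For smoothness $\nu>1$ and $n$ sites, the optimal MSE has exact order $n^{-\nu/(\nu+d-1)}$. This holds for independent uniform sites and for every design with fill distance $O(n^{-1/d})$, and no fixed design gives a smaller order. In particular it holds on a regular grid, where the worst-case error over smooth boundaries is of order $n^{-1/d}$. The BLUP and disjunctive kriging attain only $n^{-1/d}$, while the latent values would give $n^{-\nu/d}$. At $\nu=1$ the optimal order is $n^{-1/d}(\log n)^{1/(2d)}$, and for $\nu<1$ it is $n^{-\nu/d}$. When $\nu$ is known, an explicit local predictor attains the optimal order.

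**Key words:** Clipped Gaussian field, Disjunctive kriging, Indicator kriging, Infill asymptotics, Matérn covariance, Transformed random field

## 1 Introduction

Many spatial data record only whether a quantity exceeds a level, or into which of several classes it falls. A standard model is $Z(s)=T(Y(s))$, where $Y$ is a Gaussian random field and $T$ is a step function (De Oliveira 2000). The conditional expectation given such data is a ratio of high-dimensional Gaussian integrals. It is therefore usually replaced by indicator kriging (Journel 1983) or disjunctive kriging (Matheron 1976). For large data sets the covariance may also be tapered (Furrer et al. 2006).

Hirano and Yajima (2013) justified linear prediction for regular transformations of a Matérn field. They showed that the BLUP and the tapered BLUP are asymptotically equivalent to the conditional expectation given the *latent* values $Y(s_i)$. The conditional expectation given the *observed* values $Z(s_i)$ has an intermediate MSE, so it needs no separate analysis. Bevilacqua and Araya (2026) weakened the regularity condition, allowed several latent fields, and showed by examples that some regularity is needed. They noted that threshold fields fall outside their conditions, and that their theory does not relate the optimal predictor from binary data to the latent one.

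This paper determines the order of the MSE of that intermediate predictor for every $\nu>0$ and $d\ge2$. When $\nu\ge1$, the latent, the optimal and the linear predictor have three different orders.

The closest results come from image analysis. Korostelev and Tsybakov (1993) showed that a boundary of Hölder smoothness $\nu$ can be estimated at the minimax rate $n^{-\nu/(\nu+d-1)}$ from a randomized design. Our exponent for $\nu>1$ is theirs. They also showed that on a regular grid the minimax error cannot fall below the mesh $n^{-1/d}$, however smooth the boundary is. Accuracy below the mesh is known for special shapes, such as balls (Bárány and Larman 1998). We show that under the Matérn model the design need not be randomized: the faster rate holds, with no logarithmic loss, for every space-filling design. We also prove the matching lower bound under the Matérn law, which a minimax bound does not imply. The main step of the upper bound compares the numbers of sites in a thin and a thick strip. This idea is due to Roth (1972), who used it for Heilbronn's triangle problem.

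Section 2 defines the predictors and recalls the regular case. Section 3 introduces the clipped model and a local predictor, and states the results. Section 4 concludes. Proofs are in Appendices A–D.

## 2 Spatial prediction in transformed random fields

Let $\{Y(s),s\in\mathbb R^d\}$ be a continuous stationary Gaussian field with mean zero, variance one and spectral density
$$f(\lambda)=A(\alpha^2+|\lambda|^2)^{-\nu-d/2},\qquad \alpha,\nu>0 .$$
Its correlation function $\rho(r)$ is positive, decreasing and exponentially decaying. The function $\sigma(r)=\sqrt{1-\rho(r)}$ is subadditive. For $0<r\le1/2$ (Stein 1999),
$$\sigma(r)\asymp r^\nu\quad(\nu<1),\qquad \sigma(r)\asymp r\sqrt{\log(1/r)}\quad(\nu=1),\qquad \sigma(r)\asymp r\quad(\nu>1).\tag{1}$$
Here $\asymp$ means that the ratio lies between two positive constants.

Let $Z(s)=T(Y(s))$ with the Hermite expansion $T=\sum_j\alpha_jH_j$, and put $a_j=\alpha_j^2j!$. Given sites $S_n=\{s_1,\dots,s_n\}$, define
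$$\hat Z^{lat}(s)=E[Z(s)\mid Y(s_1),\dots,Y(s_n)],\qquad \hat Z^{opt}(s)=E[Z(s)\mid Z(s_1),\dots,Z(s_n)].$$
Let $\hat Z^{BLUP}(s)$ be the simple kriging predictor. Let $\hat Z^{DK}(s)$ be the disjunctive kriging predictor, that is, the best predictor of the form $\sum_iF_i(Z(s_i))$. The MSEs are nondecreasing in the order $lat$, $opt$, $DK$, $BLUP$. The MSE of a tapered BLUP is at least that of the BLUP.

Write $\hat Y(s)=\sum_iw_iY(s_i)$ for the kriging predictor of $Y(s)$ and $v(s)$ for its MSE. Formula (7) of Hirano and Yajima (2013) reads
$$E[\hat Z^{lat}(s)-Z(s)]^2=\gamma(v(s)),\qquad \gamma(x)=\sum_{j\ge1}a_j\{1-(1-x)^j\}.\tag{2}$$
Their main theorem contains the following statement.

**Theorem 1 (Hirano and Yajima (2013))** *Suppose that $0<\sum_{j\ge1}a_jj^{2\nu+d+1}<\infty$ and that the unobserved location $s$ is an accumulation point of $s_1,s_2,\dots$. Then the ratio of the MSEs of $\hat Z^{BLUP}(s)$ and $\hat Z^{lat}(s)$ tends to 1.*

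## 3 Optimal prediction in clipped random fields

### 3.1 Clipped random fields

From now on $d\ge2$ and
$$T(y)=z_0+\sum_{k=1}^{k_0}J_k1\{y>u_k\},\qquad u_1<\dots<u_{k_0},\quad k_0\ge1,\tag{3}$$
where the $k_0+1$ values of $T$ are distinct. The data then determine all the indicators $1\{Y(s_i)>u_k\}$.

The sites lie in $D=[-1,1]^d$. We consider two kinds of design.

**(F)** $S_n$ is deterministic, and every point of $D$ is within distance $c_0n^{-1/d}$ of $S_n$, for a fixed $c_0$.

**(R)** The sites are independent and uniform on $D$, and independent of $Y$.

Under (R), predictors are defined conditionally on the sites, and expectations include the sites. Fix a closed cube $D_0$ in the interior of $D$. The risk of a predictor $\hat Z^*$ is
$$R_n^*=\int_{D_0}E[\hat Z^*(s)-Z(s)]^2\,ds .$$
Define two sequences by the following table.

| | $\nu<1$ | $\nu=1$ | $\nu>1$ |
|---|---|---|---|
| $\delta_n$ | $n^{-\nu/d}$ | $n^{-1/d}(\log n)^{1/(2d)}$ | $n^{-\nu/(\nu+d-1)}$ |
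| $\beta_n$ | $n^{-\nu/d}$ | $n^{-1/d}(\log n)^{1/2}$ | $n^{-1/d}$ |

We abbreviate
$$\delta=\delta_n,\quad \ell=\delta^{1/\nu},\quad h=n^{-1/d},\quad \Lambda=\sqrt{\log n},\quad m=\max\{1,\lfloor\nu\rfloor\},\quad \kappa=1/(4m^2).$$
By (1),
$$\beta_n\asymp\sigma(h),\qquad n\ell^d\delta\asymp\sigma(\ell).\tag{4}$$
The second relation explains $\delta_n$. A change of size $\delta=\ell^\nu$ on a ball of radius $\ell$ is an ordinary fluctuation of $Y$. Near a level set, it alters about $n\ell^d\delta/\sigma(\ell)$ observations. It becomes visible when this number reaches order one.

### 3.2 A local separating predictor

Let $B(s,r)$ be the closed ball. A subset of a ball is called $\epsilon$-dense if every point of the ball is within distance $\epsilon$ of it. Let $h_s$ be the least number $r=2^jh\le\sqrt h$, $j=0,1,\dots$, such that $S_n\cap B(s,r)$ is $\kappa r$-dense in $B(s,r)$. Put $h_s=\infty$ if there is no such number.

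Fix a threshold $u$. The label $e(x)$ is $1$ if $Y(x)>u$ and $-1$ otherwise. We predict $e(s)$ by the first rule below that applies.

1. If $\nu<1$ or $h_s=\infty$, use the label of a nearest site.
2. If all sites in $B(s,h_s)$ have the same label, use that label.
3. Use the sign of $q(s)$, where the polynomial $q$ of degree at most $m$ and the number $\xi\ge0$ minimize $\xi$ subject to
$$\begin{gathered}\max_{k\le d}|\partial_kq(s)|=1,\qquad |\partial^{\mathbf j}q(s)|\le\xi\Lambda\quad(2\le|\mathbf j|\le m),\\ e(s_i)\,q(s_i)\ge-\xi\delta\,(1+|s_i-s|/\ell)^{m+2}\qquad(s_i\in B(s,\sqrt\ell\,)).\end{gathered}\tag{5}$$

Ties are broken by any measurable rule. We do this for each $u_k$ and insert the predicted indicators in (3). The result is denoted by $\hat Z^{sep}(s)$.

Separation of labelled points by linear programming goes back to Mangasarian (1965). Problem (5) splits into $2d$ linear programs with a fixed number of variables. Its arithmetic cost is therefore linear in the number of sites used (Megiddo 1984). The predictor uses $\nu$, but neither $\alpha$ nor the numerical values of the thresholds.

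### 3.3 Main result

Constants may depend on $d,\nu,\alpha,T,D_0$ and, under (F), on $c_0$.

**Theorem 2** *Let $d\ge2$, let $T$ be given by (3), and assume (F) or (R). Then, as $n\to\infty$,*
$$R_n^{opt}\asymp R_n^{sep}\asymp R_n^{opt}-R_n^{lat}\asymp\delta_n,$$
*whereas*
$$R_n^{lat}\asymp n^{-\nu/d},\qquad R_n^{DK}\asymp R_n^{BLUP}\asymp\beta_n .$$

The order of $R_n^{lat}$ follows from (2) and familiar bounds on the kriging variance (see Wu and Schaback 1993). It is included for comparison. The next theorem shows that a different choice of sites cannot improve the other two orders.

**Theorem 3** *Let $d\ge2$ and let $T$ be given by (3). There is $c>0$ such that, for all large $n$ and every deterministic set of $n$ sites,*

*(a) $R_n^{opt}\ge c\delta_n$;*

*(b) every predictor $\sum_iF_{i,s}(Y(s_i))$ with square integrable terms has risk at least $c\beta_n$.*

Part (b) covers the BLUP, every tapered BLUP and disjunctive kriging. It even allows the predictor to use the latent values. Comparing the orders in Theorem 2 gives the following counterpart of Theorem 1.

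**Corollary 1** *Under the conditions of Theorem 2, each of the ratios $R_n^{opt}/R_n^{BLUP}$, $R_n^{opt}/R_n^{DK}$ and $R_n^{lat}/R_n^{opt}$ tends to zero if and only if $\nu\ge1$. Moreover, $\limsup R_n^{lat}/R_n^{opt}<1$ for every $\nu>0$.*

EXAMPLE 1 (A binary image). Let $d=2$, $\nu=5/2$ and $T(y)=1\{y>u\}$, and observe $Z$ on a square grid of mesh $\Delta$. Indicator kriging has risk of order $\Delta$. The optimal predictor has risk of order $\Delta^{10/7}$, so on average it locates the contour to within a vanishing fraction of a pixel. The latent values would give $\Delta^{5/2}$.

EXAMPLE 2 (Whittle's covariance). Let $d=2$ and $\nu=1$. The latent, optimal and linear risks have the orders $n^{-1/2}$, $n^{-1/2}(\log n)^{1/4}$ and $n^{-1/2}(\log n)^{1/2}$.

**Remark 1.** Example 1 is consistent with the minimax bound for grids. That bound comes from boundaries that run between two rows of the grid. Lemma C.2 below shows that, for any design satisfying (F), few positions and slopes allow a boundary to stay away from the sites over a long distance.

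**Remark 2.** Under (R), the proof bounds the MSE of $\hat Z^{sep}(s)$ by $C\delta_n$ at each fixed $s\in D_0$. Under (F), the proof uses the integration over $s$, and we make no pointwise claim.

## 4 Conclusion and future studies

For clipped Matérn fields in dimension $d\ge2$, we have found the order of the optimal integrated MSE and shown that it is the same for all designs satisfying (F) or (R). When $\nu\ge1$, linear and disjunctive kriging have asymptotic efficiency zero, while a local linear program attains the optimal order.

Several questions remain. We have not determined limiting constants, which may distinguish a grid from a random design. For $\nu<1$ the BLUP has the optimal order, but we do not know its limiting efficiency. The predictor $\hat Z^{sep}$ requires $\nu$, and we have not studied its finite sample behavior.

## Appendix A: Preliminary lemmas

In the appendices $n$ is large, and $c,C$ are positive constants that may change from line to line. Fix a smooth radial function $\chi$ supported in $B(0,1)$, with $0\le\chi\le1$ and $\chi(0)=1$.

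Let $\mathcal H$ be the reproducing kernel Hilbert space of $Y$. The squared norm of $F\in\mathcal H$ is a constant multiple of $\int|\hat F|^2/f$. Scaling and the Cauchy–Schwarz inequality give
$$\|\chi((\cdot-s)/r)\|_{\mathcal H}\le Cr^{-\nu}\quad(r\le1),\qquad \Big|F(s)-\sum_iw_iF(s_i)\Big|\le\sqrt{v(s)}\,\|F\|_{\mathcal H}.\tag{A.1}$$

The first lemma is the norming set argument of Jetter et al. (1999).

**Lemma A.1.** *(a) Let $B$ be a ball of radius $r$ in any dimension, and let $X\subset B$ be $\kappa r$-dense. Every polynomial $P$ of degree at most $m$ satisfies*
$$\sup_B|\nabla P|\le m^2r^{-1}\sup_B|P|,\qquad \sup_B|P|\le2\sup_X|P| .$$
*(b) Under (F) or (R), uniformly in $s\in D_0$, we have $P(h_s=\infty)\le Ce^{-c\sqrt n}$ and $E[(h_s/h)^k;\,h_s<\infty]\le C_k$ for every $k$.*

*(c) For any design, $c\min\{1,\operatorname{dist}(s,S_n)\}^\nu\le\sqrt{v(s)}\le Ch_s^\nu$.*

*Proof.* (a) The first inequality is Markov's inequality for balls (Kellogg 1928). It gives $\sup_B|P|\le\sup_X|P|+\frac14\sup_B|P|$.

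(b) Under (F), $h_s\le Ch$. Under (R), the sites are $\kappa r$-dense in $B(s,r)$ as soon as they meet each of a bounded number of balls of radius $\kappa r/4$ inside it. This fails with probability at most $Ce^{-c(r/h)^d}$.

(c) The lower bound follows from (A.1) with $r=\min\{1,\operatorname{dist}(s,S_n)\}$. Suppose that $h_s<\infty$. By (a) and the Hahn–Banach theorem, there are weights $b_i$ on the sites in $B(s,h_s)$ such that $\sum|b_i|\le2$ and $P(s)=\sum b_iP(s_i)$ for all $P$ of degree at most $m$. By Taylor's formula,
$$v(s)\le\int\Big|1-\sum_jb_je^{i\lambda\cdot(s_j-s)}\Big|^2f(\lambda)\,d\lambda\le C\int\min\{1,h_s|\lambda|\}^{2m+2}|\lambda|^{-2\nu-d}d\lambda .$$
The last integral is $Ch_s^{2\nu}$, because $m+1>\nu$. □

**Lemma A.2.** *For $T$ in (3), $\gamma(x)\asymp\sqrt x$ on $(0,1]$, and $\sum_{j>k}a_j\asymp k^{-1/2}$.*

*Proof.* We have $2\gamma(x)=E[T(X)-T(X')]^2$, where $X,X'$ are standard normal with correlation $1-x$. Let $\phi$ be the standard normal density. As $x\to0$, $P(X\le u<X')\sim\phi(u)\sqrt{x/\pi}$, and two thresholds lie between $X$ and $X'$ with exponentially small probability. Hence
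$$\gamma(x)\sim\sqrt{x/\pi}\,\sum_kJ_k^2\phi(u_k).$$
Since $\gamma$ is positive and continuous on $(0,1]$, the first assertion follows. The monotone sequence $\sum_{j>k}a_j$ has the generating function $\gamma(1-y)/(1-y)\sim c(1-y)^{-1/2}$ as $y\uparrow1$. The Tauberian theorem for power series (Feller 1971, Section XIII.5) gives the second assertion. □

**Lemma A.3.** *Let $\zeta\sim N(0,I_k)$ and $X_1,X_2,\dots$ be jointly Gaussian and centered, and put $N=\sup_j|X_j|$. For $p\ge2$, $x>0$ and Borel $A\subset\mathbb R^k$,*
$$P(\zeta\in A,\ N>x)\le C_{k,p}\operatorname{vol}(A)\,x^{-p}EN^p .$$

*Proof.* Write $X_j=X_j^\perp+c_j\cdot\zeta$, with $(X_j^\perp)$ independent of $\zeta$. Then $|c_j|^p\le EN^p$, and $E\sup_j|X_j^\perp|^p\le EN^p$ by Jensen's inequality. Thus $E[N^p\mid\zeta]\le C(1+|\zeta|)^pEN^p$. The density of $\zeta$ multiplied by $(1+|\zeta|)^p$ is bounded. Apply Markov's inequality conditionally on $\zeta$. □

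## Appendix B: Proof of Theorem 3

Put $\Xi(s)=\hat Z^{lat}(s)-\hat Z^{opt}(s)$. By orthogonality, $E\,\Xi(s)^2$ is the difference between the two MSEs.

**Lemma B.1.** *For every $K_0\ge1$ there is $c>0$ with the following property. For all large $n$ and every set of $n$ sites, there is $D_1\subset D_0$ with $\operatorname{vol}(D_1)\ge\frac34\operatorname{vol}(D_0)$ such that $E\,\Xi(s)^2\ge c\delta$ whenever $s\in D_1$ and $\sqrt{v(s)}\le K_0\delta$.*

*Proof.* By (A.1), we can fix $K\ge1$ so that the function $F=\epsilon\delta\chi((\cdot-s)/(K\ell))$ satisfies $\|F\|_{\mathcal H}\le\epsilon/(2K_0)$. The constant $\epsilon\in(0,1)$ is chosen below. Put
$$W(s)=\sum_{i:\,|s_i-s|\le K\ell}\frac{\delta}{\sigma(|s_i-s|)}.$$
Since $d\ge2$, (1) and (4) give $\int W\le Cn\delta\ell^d/\sigma(\ell)\le C$. We may therefore take $D_1=\{s\in D_0:W(s)\le C_1\}$ for a large constant $C_1$.

Fix $s$ as in the statement and drop it from the notation. Replacing $Y$ by $Y+F$ increases $\hat Y$ by $a=\sum w_iF(s_i)$. By (A.1), $|a-\epsilon\delta|\le\epsilon\delta/2$. Put
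$$b=\max\{a,\sqrt v\},\qquad A_0=\{u_1-b\le\hat Y\le u_1\}.$$
Since $\hat Y\sim N(0,1-v)$, we have $P(A_0)\ge c_1b$, with $c_1$ independent of $\epsilon$.

The residual $Y(s)-\hat Y$ is independent of the $Y(s_i)$. It lies in $[-b,b]$ with probability more than $1/2$. Bounding the bivariate normal density, we obtain
$$P(A_0,\,|Y(s_i)-u_k|\le\epsilon\delta)\le2P(|Y(s)-u_1|\le2b,\,|Y(s_i)-u_k|\le\epsilon\delta)\le\frac{Cb\epsilon\delta}{\sigma(|s_i-s|)}.$$
Hence the part of $A_0$ on which $Y$ and $Y+F$ produce different data has probability at most $CC_1\epsilon b$.

Let $X\sim N(0,\|F\|_{\mathcal H}^2)$ be the linear functional of $Y$ associated with $F$. Lemma A.3 gives $P(A_0,|X|>x)\le Cbx^{-2}$. Fix $\epsilon$ small and $x$ large. Then there is an event $A_1\subset A_0$, with $P(A_1)\ge c_1b/2$, on which the data are unchanged and $|X|\le x$.

On $A_1$ the shift does not change $\hat Z^{opt}$. On the other hand,
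$$\hat Z^{lat}=z_0+\sum_kJ_k\Phi\big((\hat Y-u_k)/\sqrt v\big),$$
where $\Phi$ is the standard normal distribution function. The term $k=1$ changes by at least $c\min\{1,a/\sqrt v\}\ge c\epsilon/K_0$ in absolute value. The other terms change by $o(1)$. Regarding $\Xi$ as a function of the path, we have $|\Xi(Y+F)-\Xi(Y)|\ge c$ on $A_1$.

The Cameron–Martin formula gives
$$E\,\Xi(Y)^2=E\big[\Xi(Y+F)^2\exp(-X-\|F\|_{\mathcal H}^2/2)\big].$$
Therefore
$$2E\,\Xi(Y)^2\ge e^{-x-1}E\big[\Xi(Y)^2+\Xi(Y+F)^2;\,A_1\big]\ge cb\ge c\delta .\qquad\square$$

*Proof of Theorem 3.* (a) Apply Lemma B.1 with $K_0=1$. At points with $\sqrt{v(s)}>\delta$, the latent MSE is already at least $c\delta$, by (2) and Lemma A.2. Thus the optimal MSE is at least $c\delta$ throughout $D_1$.

(b) The fields $X_j=H_j(Y)/\sqrt{j!}$ are mutually uncorrelated and have the covariances $\rho^j$. Let $v_j(s)$ be the kriging variance of $X_j(s)$. Expanding each $F_{i,s}$ in Hermite polynomials shows that the MSE at $s$ is at least $\sum_{j\ge1}a_jv_j(s)$.

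Let $\varepsilon_1,\dots,\varepsilon_n$ be an orthonormal basis of the span of the $X_j(s_i)$. The covariance operator of $X_j$ on $L^2(D_0)$ has norm at most $\int\rho(|x|)^jdx$. Hence
$$\int_{D_0}(1-v_j(s))\,ds=\sum_{k=1}^n\int_{D_0}\big(E[X_j(s)\varepsilon_k]\big)^2ds\le n\int_{\mathbb R^d}\rho(|x|)^jdx .$$

Let $r$ be small and $j\ge\sigma(r)^{-2}$. By (1),
$$\rho(x)^j\le e^{-j\sigma(x)^2}\le\exp\{-c(x/r)^{\min(\nu,1)}\}\qquad(r\le x\le1/2).$$
The region $|x|>1/2$ contributes at most $C\rho(1/2)^j$ to the integral. Thus $\int\rho(|x|)^jdx\le Cr^d$.

Take $r=\epsilon h$ with a small constant $\epsilon$. Then $\int_{D_0}v_j\ge\operatorname{vol}(D_0)/2$ for all $j\ge\sigma(\epsilon h)^{-2}$. By Lemma A.2, the risk is at least $c\sigma(\epsilon h)\ge c\beta_n$. □

## Appendix C: Two deterministic lemmas

The first lemma shows that sites close to both sides of a polynomial level set determine its position.

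**Lemma C.1.** *There is $\epsilon_0=\epsilon_0(d,m)>0$ with the following property. Let*
$$0<\tau\le\epsilon_0r,\qquad r\le\epsilon_0L,\qquad r^{m+1}L^{-m}\le\tau .$$
*Let $p,q$ be polynomials of degree at most $m$ whose gradients at $0$ have length one. Suppose that their partial derivatives of each order $j\ge2$ at $0$ are bounded by $\epsilon_0L^{1-j}$, and that $\tau/\epsilon_0\le|p(0)|\le\epsilon_0r$. Let $X\subset B(0,3r)$ satisfy the following conditions.*

*(i) If $x\in X$ and $|p(x)|>\tau$, then $\operatorname{sign}(p(x))\,q(x)\ge-\tau$.*

*(ii) Some $x\in X\cap B(0,r)$ has $|p(x)|\ge\tau/\epsilon_0$.*

*(iii) For every zero $z\in B(0,2r)$ of $p$ and each choice of sign, some $x\in X\cap B(z,\kappa r/2)$ has $\tau<\pm p(x)\le5\tau$.*

*Then $p(0)q(0)>0$.*

*Proof.* The constants in this proof do not depend on $\epsilon_0$. Rotate so that $\nabla p(0)$ is the last coordinate vector, and write $x=(y,x_d)$. On $B(0,L)$ both gradients are within $C\epsilon_0$ of their values at $0$.

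Apply the implicit function theorem to $p(L\,\cdot)/L$. Over $|y|\le r$, the zero set of $p$ in $B(0,3r)$ is a graph $x_d=\omega(y)$ with
$$|\omega|\le C\epsilon_0r,\qquad|\nabla\omega|\le C\epsilon_0,\qquad\|D^j\omega\|\le CL^{1-j}\quad(1\le j\le m+1).$$
Here $\|D^j\cdot\|$ is the largest absolute partial derivative of order $j$. Put $F(y)=q(y,\omega(y))$. Then $\|D^{m+1}F\|\le CL^{-m}$. So on $|y|\le r$, the function $F$ is within $C\tau$ of its Taylor polynomial of degree $m$ at $0$.

Let $|y_0|\le(1-\kappa/2)r$. Apply (iii) at $(y_0,\omega(y_0))$ to obtain two points $(y^\pm,x_d^\pm)$. Each is within vertical distance $10\tau$ of the graph. By (i), $F(y^+)\ge-21\tau$ and $F(y^-)\le21\tau$. Hence $|F|\le21\tau$ somewhere on the segment from $y^-$ to $y^+$.

As $y_0$ varies, these points form a $\kappa r$-dense subset of $\{|y|\le r\}$. Lemma A.1(a), applied to the Taylor polynomial, gives
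$$\sup_{|y|\le r}|F(y)|\le C\tau,\qquad|\nabla F(0)|\le C\tau/r\le C\epsilon_0 .$$
It follows that $|\nabla_yq(0)|\le C\epsilon_0$. Thus $\partial_dq$ has constant sign on $B(0,3r)$, and $1/2\le|\partial_dq|\le2$ there.

For $x=(y,x_d)\in B(0,r)$, the mean value theorem on the vertical line through $x$ gives
$$q(x)=F(y)+k(x)p(x),\qquad1/4\le|k(x)|\le4,$$
where $k(x)$ has the sign of $\partial_dq$. If this sign were negative, the point in (ii) would violate (i) for small $\epsilon_0$. So it is positive. Now take $x=0$ and use $|p(0)|\ge\tau/\epsilon_0$. □

The second lemma will show that condition (iii) seldom fails, even when $\tau$ is much smaller than the spacing of the sites.

**Lemma C.2.** *There are $\epsilon_1,C>0$, depending only on $d$, with the following property. Let $0<\tau\le h_*\le\epsilon_1r$. Partition $\mathbb R^d$ into a grid of cubes of side $h_*$, and choose an arbitrary point $x_i$ in each cube that meets $B(0,r)$. Let $Q$ be a $C^1$ function with $Q(0)=0$ and $|\nabla Q|\le\epsilon_1$ on $B(0,2r)$. Let $I$ be either of the intervals $\pm[3\tau/2,2\tau]$. Then the set of $(a,b)\in\mathbb R\times\mathbb R^d$ such that*
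$$|a|\le\epsilon_1r,\qquad\tfrac14\le|b|\le2,\qquad a+b\cdot x_i+Q(x_i)\notin I\ \text{ for all }x_i\in B(0,r)\tag{C.1}$$
*has Lebesgue measure at most $Ch_*^dr^{2-d}/\tau$.*

*Proof.* Let $\psi=1_I/|I|$. Let $\Theta$ be a real Schwartz function whose Fourier transform equals 1 on $[-1,1]$. For a constant $K\ge2$, to be chosen, put
$$w=Kh_*,\qquad\Psi=\psi*\{w^{-1}\Theta(\cdot/w)\}.$$
Then $\int\Psi=1$. With $C$ independent of $K$,
$$|\Psi(t)|+w|\Psi'(t)|\le Cw^{-1}(1+|t|/w)^{-3}.\tag{C.2}$$
Write $p(x)=a+b\cdot x+Q(x)$ and $\chi_i=\chi(x_i/r)$, and define
$$S(a,b)=\sum_i\chi_i\,(\Psi-\psi)(p(x_i)).$$

We first show that $S$ is large under (C.1). The terms containing $\psi$ then vanish. So $h_*^dS$ is a Riemann sum for $F(x)=\chi(x/r)\Psi(p(x))$. On $B(0,2r)$ we have $|\nabla p|\le3$, and the derivative of $p$ in the direction of $b$ is $|b|+O(\epsilon_1)\ge1/8$.

By (C.2), the oscillation of $F$ on the cube containing $x$ is at most
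$$C(h_*/r+1/K)\,w^{-1}(1+|p(x)|/w)^{-3}.$$
Only cubes inside $B(0,2r)$ contribute. Integration along lines parallel to $b$ gives
$$\Big|h_*^dS-\int F\Big|\le C(\epsilon_1+1/K)r^{d-1}.$$

To evaluate $\int F$, consider the segment $y+x'b/|b|$, $|x'|\le r$, where $y\perp b$ and $|y|\le r$. Substitute $t=p$ on this segment. The range of $t$ contains $[-r/8,r/8]$, and $|x'|\le C(|t|+\epsilon_1r)$. Since $\int|t\Psi(t)|dt\le Cw$, the integral of $F$ over the segment is $\chi(y/r)/|b|+O(\epsilon_1+w/r)$. Therefore
$$h_*^dS=r^{d-1}\{c_\chi/|b|+O(1/K+K\epsilon_1)\},$$
where $c_\chi>0$ is the integral of $\chi$ over a hyperplane through the origin. Fix $K$ large and then $\epsilon_1$ small. We obtain
$$S(a,b)\ge cr^{d-1}h_*^{-d}\quad\text{under (C.1)}.\tag{C.3}$$

We next bound $S$ in mean square. The function $k=\Psi-\psi$ satisfies $\int k^2\le C/\tau$, and $\hat k$ vanishes on $[-1/w,1/w]$. Apply Plancherel's identity in $a$, and integrate against $e^{-|b|^2/2}$ in $b$. The factors containing $Q$ have modulus one, so
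$$\iint S(a,b)^2e^{-|b|^2/2}\,da\,db\le C\int|\hat k(\lambda)|^2\sum_{i,j}\chi_i\chi_je^{-\lambda^2|x_i-x_j|^2/2}\,d\lambda .$$
There is one point per cube. Hence, for $|\lambda|\ge1/(Kh_*)$, the double sum is at most $C(r/h_*)^d$. The right side is thus at most $C(r/h_*)^d/\tau$. Chebyshev's inequality and (C.3) complete the proof. □

## Appendix D: Proof of Theorem 2

**Proposition D.1.** *Let $d\ge2$ and $\nu\ge1$, assume (F) or (R), and fix $u$. The set of $s\in D_0$ at which the rule of Section 3.2 gives the wrong label has expected volume at most $C\delta$.*

*Proof.* **Step 1: Polynomial approximation.** Split the spectral representation as $Y=U+V$, where $U$ contains the frequencies $|\lambda|\le1/\ell$. Put $G^2=\operatorname{var}(\partial_1U)$. Then $G\asymp\Lambda$ if $\nu=1$, and $G\asymp1$ if $\nu>1$. By (4),
$$\delta\asymp Gh^d\ell^{1-d}.\tag{D.1}$$
The vector $(Y(s),\nabla U(s)/G)$ is standard normal. Put $g=|\nabla U(s)|$ and
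$$N=\sup_{x\in\mathbb R^d}\frac{|V(x)|+\ell^{m+1}\|D^{m+1}U(x)\|}{\delta(1+|x-s|/\ell)}+\frac gG+\sum_{j=2}^m\frac{\|D^jU(s)\|}{\Lambda}.$$

Every moment of $N$ is bounded uniformly in $n$ and $s$. To see this, consider the fields $V(\ell\,\cdot)/\delta$ and $\ell^{m+1}(\partial^{\mathbf j}U)(\ell\,\cdot)/\delta$ with $|\mathbf j|=m+1$. Their spectral densities are bounded by
$$C|\lambda|^{-2\nu-d}1\{|\lambda|>1\}\quad\text{and}\quad C|\lambda|^{2m+2-2\nu-d}1\{|\lambda|\le1\},$$
respectively. So their variances are bounded, and their increments over a distance $x$ have variance at most $Cx$. By the inequalities of Dudley and Borell (Adler and Taylor 2007), their suprema over unit cubes have bounded moments. Summing moments of order greater than $d$ over the cubes controls the first term of $N$. The other terms are norms of Gaussian vectors with bounded variances.

Note that $N$ has the form required in Lemma A.3. Let $P_z$ be the Taylor polynomial of degree $m$ of $U-u$ at $z$. For every $r>0$,
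$$|Y(x)-u-P_z(x)|\le CN\delta(1+r/\ell)^{m+2}\qquad(x,z\in B(s,r)).\tag{D.2}$$
Hence $P_s/\max_k|\partial_kU(s)|$ is feasible in (5) with $\xi=CN/g$. The minimum therefore satisfies
$$\xi\le CN/g.\tag{D.3}$$

**Step 2: Reduction to points near the level set.** Suppose that $h_s<\infty$. Since $h\le\ell$, (D.2) gives, for $x\in B(s,h_s)$,
$$|Y(x)-Y(s)-\nabla U(s)\cdot(x-s)|\le\varepsilon_s:=CN(h_s/h)^{m+2}(\delta+\Lambda h^2).$$
Call $s$ *exceptional* if $h_s=\infty$ or $|Y(s)-u|+hg\le8\varepsilon_s$.

We claim that this has probability at most $C\delta$. Condition on the sites, split the range of $N$ dyadically, and apply Lemma A.3 followed by Lemma A.1(b). If $\Lambda h^2\le\delta$, the choice $\zeta=Y(s)$ gives the bound $C\delta$. Otherwise, the choice $\zeta=(Y(s),\nabla U(s)/G)$ gives $C\Lambda h^2(\Lambda h)^d\le C/n\le C\delta$.

Let $s$ be nonexceptional. There is a site $x_*\in B(s,h_s)$ within $h_s/4$ of $s+e(s)h_s\nabla U(s)/g$. It satisfies
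$$e(s)(Y(x_*)-u)\ge|Y(s)-u|+\tfrac34h_sg-\varepsilon_s\ge\tfrac12h_sg.\tag{D.4}$$
So $x_*$ has the same label as $s$, and rule 2 cannot make an error. If rule 3 is used, some site in $B(s,h_s)$ has the opposite label. Then $|Y(s)-u|\le h_sg+\varepsilon_s$, which implies
$$|Y(s)-u|\le2h_sg.\tag{D.5}$$

**Step 3: Dyadic decomposition.** Let $t_0$ be a large power of 2. The event $|Y(s)-u|\le t_0\delta$ has probability at most $Ct_0\delta$. For $t=2t_0,4t_0,\dots$, put
$$M=t^{1/(100(m+2))}.$$
By Lemmas A.1(b) and A.3,
$$P\big(|Y(s)-u|\le t\delta,\ M<\max\{N,h_s/h\}<\infty\big)\le C\delta/t .$$
These bounds sum to $O(\delta)$.

For $\eta\in2^{\mathbb Z}$, let $\mathcal E_{t,\eta}$ be the set of nonexceptional $s\in D_0$ at which the predicted label is wrong and
$$t\delta/2<|Y(s)-u|\le t\delta,\qquad\max\{N,h_s/h\}\le M,\qquad\eta G/2<g\le\eta G .$$
This set is empty unless $\eta\le2M$. It suffices to prove that
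$$E\operatorname{vol}(\mathcal E_{t,\eta})\le C\eta^2M^{-3}\delta .\tag{D.6}$$
Indeed, the sum over $\eta$ is then at most $C\delta/M$, which is summable in $t$.

Define
$$r=\eta M^6\ell,\qquad\tau=\frac{t\delta}{M^2\eta G},\qquad L=\frac{\eta}{M^2\Lambda},\qquad\Pi=G\eta^{d+1}h^dr^{1-d}.$$
By (D.1), $\Pi\asymp\eta^2M^{-6(d-1)}\delta$. Since $d\ge2$, (D.6) will follow from
$$E\operatorname{vol}(\mathcal E_{t,\eta})\le CM^{2d-1}\Pi .\tag{D.7}$$

Suppose first that $r\le M^2h$. By (D.5), $s\in\mathcal E_{t,\eta}$ implies $|Y(s)-u|\le2Mh\eta G$ and $g\le\eta G$. The probability of this is at most
$$CMhG\eta^{d+1}\le CMhG\eta^{d+1}(M^2h/r)^{d-1}=CM^{2d-1}\Pi .$$

We may therefore assume that $r>M^2h$. By (D.5), the set is empty unless $t\delta\le4Mh\eta G$, so we assume this too. It implies $t\delta\le8M^2hG\le M^2$, and hence $t\le\delta^{-2}=\ell^{-2\nu}$. Consequently
$$\tau\le4h/M,\qquad Mh\le r/M,\qquad M\le\ell^{-1/50}.\tag{D.8}$$

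**Step 4: An error forces an empty strip.** From here on, $o(1)$ denotes a quantity that is uniformly as small as we wish when $t_0$ and $n$ are large. Let $s\in\mathcal E_{t,\eta}$ and put $p=P_s/g$. Divide the solution $q$ of (5) by $|\nabla q(s)|\ge1$, and keep the name $q$. We verify the hypotheses of Lemma C.1 other than (iii), with the origin at $s$ and $X=S_n\cap B(s,3r)$.

Since $r\le2M^7\ell=o(\sqrt\ell\,)$, the ball $B(s,5r)$ lies in $D$ and all its sites enter (5). By (D.2),
$$|Y(x)-u-P_z(x)|\le C\delta t^{0.08}=o(g\tau)\qquad(x,z\in B(s,5r)).\tag{D.9}$$
Similarly, (5) and (D.3) give $e(x)q(x)\ge-\tau$ on $X$. By (D.9), $e(x)=\operatorname{sign}p(x)$ whenever $x\in X$ and $|p(x)|>\tau$. This proves (i).

By (D.4), (D.8) and (D.9), the site $x_*$ lies in $B(s,r)$ and satisfies $|p(x_*)|\ge(M/8-1)\tau$. This proves (ii). Also, $p(s)$ has the sign $e(s)$, and
$$(M^2/2-1)\tau\le|p(s)|\le3Mh=o(r).$$

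The derivatives of $p$ and $q$ at $s$ of order $j\ge2$ are bounded by $CM\Lambda/g\le C/(ML)$. This is $o(L^{1-j})$, since $L\le1$. Further, $r/L=M^8\Lambda\ell=o(1)$. Finally, $(\Lambda\ell)^{m+1}\le\delta/G$ for large $n$, because $m+1>\nu$. Thus
$$r^{m+1}L^{-m}\le(r/L)^{m+1}\le t^{0.08}\delta/G\le\tau .$$

If (iii) also held, Lemma C.1 would show that the predicted label is correct. Hence there are a zero $z_*\in B(s,2r)$ of $p$ and a sign such that
$$\{x\in B(z_*,\kappa r/2):\ \tau<\pm p(x)\le5\tau\}\ \text{contains no site}.\tag{D.10}$$
The derivative bounds also show that
$$\nabla p=\nabla p(s)+o(1)\quad\text{on }B(s,5r).\tag{D.11}$$

**Step 5: Design (R).** Fix $s$ and condition on a path $Y$ with $N\le M$ and $\eta G/2<g\le\eta G$. Then $p$ is fixed and satisfies (D.11). Choose a maximal $(\kappa r/4)$-separated set of zeros of $p$ in $B(s,2r)$. Its cardinality is bounded.

If (D.10) holds, then for one of these zeros $z$ and one sign, the set $\{x\in B(z,\kappa r/4):\tau<\pm p(x)\le5\tau\}$ contains no site. Each such set has volume at least $c\tau r^{d-1}$. So the conditional probability of (D.10) is at most
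$$C\exp(-cn\tau r^{d-1})\le Ch^d/(\tau r^{d-1}).$$
Moreover,
$$P(|Y(s)-u|\le t\delta,\ g\le\eta G)\le Ct\delta\eta^d=CM^2\tau G\eta^{d+1}.$$
The product of the two bounds is $CM^2\Pi$. This proves (D.7) under (R).

**Step 6: Design (F).** Partition $D$ into equal cubes of side $h_*$, with $h\le h_*\le Ch$, so that each has a site in its interior. Select one site per cube. Put $r_1=\kappa r/4$. Let $\mathcal L=(\epsilon_2r\mathbb Z^d)\cap D$ for a small constant $\epsilon_2$. It has at most $Cr^{-d}$ points. For $z\in\mathcal L$ write
$$P_z(z+x)/(\eta G)=a_z+b_z\cdot x+Q_z(x),$$
where $Q_z$ collects the terms of degree at least two.

Let $A_z$ be the event that $B(z,2r_1)\subset D$, that $|\nabla Q_z|\le\epsilon_1$ on $B(0,2r_1)$, and that $(a_z,b_z)$ satisfies (C.1) for one of the two intervals. Here (C.1) is taken with radius $r_1$, the function $Q_z$, and the selected sites translated by $-z$.

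The conditional density of $(U(z),\nabla U(z))$ given $Q_z$ is at most $CG^{-d}$. For $\nu<2$ this is clear, because $Q_z=0$. For $\nu\ge2$ we have $G\asymp1$, and $U$ contains the independent component formed by the frequencies $|\lambda|\le1$. The derivatives of this component of orders $0,\dots,m$ have a fixed nonsingular covariance matrix, since monomials are linearly independent on a ball. So the conditional covariance matrix is bounded below, and the density bound follows.

Thus $(a_z,b_z)$ has conditional density at most $CG\eta^{d+1}$. By (D.8), Lemma C.2 applies, and it gives
$$P(A_z)\le CG\eta^{d+1}h^dr^{2-d}/\tau=C\Pi r/\tau .\tag{D.12}$$

Let $s\in\mathcal E_{t,\eta}$, and assign to it a point $z\in\mathcal L$ nearest to $z_*$. We show that $A_z$ occurs. By (D.9) and Lemma A.1(a),
$$P_z/g=p+o(\tau),\qquad\nabla P_z/g=\nabla p+o(1)\qquad\text{on }B(s,5r).$$
Together with (D.11), this gives $1/4\le|b_z|\le2$ and $|\nabla Q_z|=o(1)$ on $B(0,2r_1)$. For small $\epsilon_2$ we also have $|a_z|\le\epsilon_1r_1$ and $B(z,r_1)\subset B(z_*,\kappa r/2)$. Since $1\le\eta G/g<2$, a site $x\in B(z,r_1)$ with $\pm P_z(x)/(\eta G)\in[3\tau/2,2\tau]$ would satisfy $\tau<\pm p(x)\le5\tau$. This is excluded by (D.10). So $A_z$ occurs.

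It remains to bound the volume of the points assigned to a given $z$. If $s$ is one of them, all of them lie in $B(s,5r)$. By (D.9), they lie in the part of this ball where $|P_s|\le2t\delta$. By (D.11), that part has volume at most
$$C(t\delta/g)r^{d-1}\le CM^2\tau r^{d-1}.$$
With (D.12) we obtain
$$E\operatorname{vol}(\mathcal E_{t,\eta})\le Cr^{-d}\cdot M^2\tau r^{d-1}\cdot\Pi r/\tau=CM^2\Pi .$$
This proves (D.7) under (F). □

*Proof of Theorem 2.* By (2) and Lemmas A.1 and A.2,
$$R_n^{lat}\asymp\int_{D_0}E\sqrt{v(s)}\,ds\asymp h^\nu .\tag{D.13}$$
For the lower bound we used that at least half of $D_0$ is at distance at least $ch$ from any $n$ sites.

If $h_s<\infty$, the observation at a nearest site predicts $Z(s)$ with conditional MSE at most
$$2\gamma(\sigma(h_s)^2)\le C\sigma(h_s)\le C(h_s/h)\sigma(h).$$
By Lemma A.1(b), this linear predictor has risk at most $C\beta_n$. Theorem 3(b), applied conditionally on the sites, now gives $R_n^{DK}\asymp R_n^{BLUP}\asymp\beta_n$.

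For $\nu<1$, the nearest site predictor is $\hat Z^{sep}$, and $\beta_n=\delta_n$. For $\nu\ge1$, apply Proposition D.1 to each threshold. In both cases
$$R_n^{opt}-R_n^{lat}\le R_n^{opt}\le R_n^{sep}\le C\delta_n .$$

Finally, $h^\nu\le\delta$. By (D.13) and Markov's inequality, we can fix $K_0$ so that $\{s\in D_0:\sqrt{v(s)}>K_0\delta\}$ has expected volume at most $\operatorname{vol}(D_0)/4$. Lemma B.1, applied conditionally on the sites, then gives $R_n^{opt}-R_n^{lat}\ge c\delta_n$. □

## References

[1] Adler, R. J. and Taylor, J. E. (2007). *Random Fields and Geometry*. Springer, New York.

[2] Bárány, I. and Larman, D. G. (1998). The convex hull of the integer points in a large ball. *Mathematische Annalen*, **312**, 167-181.

[3] Bevilacqua, M. and Araya, H. (2026). Kriging beyond Gaussianity: fixed-domain asymptotic optimality. arXiv:2610.24115.

[4] De Oliveira, V. (2000). Bayesian prediction of clipped Gaussian random fields. *Computational Statistics & Data Analysis*, **34**, 299-314.

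[5] Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, second ed. Wiley, New York.

[6] Furrer, R., Genton, M. G. and Nychka, D. (2006). Covariance tapering for interpolation of large spatial datasets. *Journal of Computational and Graphical Statistics*, **15**, 502-523.

[7] Hirano, T. and Yajima, Y. (2013). Covariance tapering for prediction of large spatial data sets in transformed random fields. *Annals of the Institute of Statistical Mathematics*, **65**, 913-939. Formula numbers refer to Discussion Paper CIRJE-F-823.

[8] Jetter, K., Stöckler, J. and Ward, J. D. (1999). Error estimates for scattered data interpolation on spheres. *Mathematics of Computation*, **68**, 733-747.

[9] Journel, A. G. (1983). Nonparametric estimation of spatial distributions. *Mathematical Geology*, **15**, 445-468.

[10] Kellogg, O. D. (1928). On bounded polynomials in several variables. *Mathematische Zeitschrift*, **27**, 55-64.

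[11] Korostelev, A. P. and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction*. Springer, New York.

[12] Mangasarian, O. L. (1965). Linear and nonlinear separation of patterns by linear programming. *Operations Research*, **13**, 444-452.

[13] Matheron, G. (1976). A simple substitute for conditional expectation: the disjunctive kriging. In *Advanced Geostatistics in the Mining Industry*, 221-236. Reidel, Dordrecht.

[14] Megiddo, N. (1984). Linear programming in linear time when the dimension is fixed. *Journal of the ACM*, **31**, 114-127.

[15] Roth, K. F. (1972). On a problem of Heilbronn, II. *Proceedings of the London Mathematical Society (3)*, **25**, 193-212.

[16] Stein, M. L. (1999). *Interpolation of Spatial Data*. Springer, New York.

[17] Wu, Z. and Schaback, R. (1993). Local error estimates for radial basis function interpolation of scattered data. *IMA Journal of Numerical Analysis*, **13**, 13-27.
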